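# Response-Based Learning at the Optimal Rate in Adversarial Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A response-based algorithm learns a repeated game by solving offline problems: it proposes mixed actions for the opponent and asks for responses to them. Bernstein and Shimkin showed that responses can replace projections in Blackwell's approachability problem, and left partial monitoring as a direction for further work. We study the adversarial contextual bandit problem, in which feedback is partial and the agent's $N$ policies are accessible only through responses. With $K$ actions and $T$ stages, regret $O(\sqrt{KT\log N})$ is attainable by enumerating the policies. For efficient response-based algorithms the best bound has been of order $T^{2/3}$, even when the contexts are independent draws from a distribution that the agent can sample. We close this gap with a polynomial-time algorithm whose regret is $O(\sqrt{KT\log N}\,\log T)$. The bound holds with high probability, against adaptive losses, and for every policy class. It extends to smoothed adversarial contexts. Against oblivious losses, a variant attains regret of order $\sqrt T$, up to logarithms, with no access to the context distribution. The algorithm perturbs the leader by noise whose amplitudes are selected in an auxiliary game, and its stability follows from an information inequality. We also apply it to global cost functions, approachability and constrained regret minimization.

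## 1 Introduction

Consider a game of $T$ stages between an *agent* and an *opponent*. At each stage the agent sees a context, chooses one of $K$ actions, and learns the loss of that action only. The losses are chosen by the opponent. The agent wishes to do as well as the best of $N$ *policies*, which are maps from contexts to actions. Typically $N$ is far too large for the policies to be listed. What the agent can compute is a *response*, namely a policy that is optimal for a given finite list of contexts and losses. This operation is also called an optimization oracle.

Bernstein and Shimkin (2015) introduced an approachability algorithm based on responses, motivated by generalized no-regret problems in which a response is easy to compute and the projection required by Blackwell (1956) is hard. Their approach has since been used for linear swap regret (Anagnostides et al., 2026), and related algorithms treat unknown games (Mannor et al., 2014) and opportunistic approachability (Marinov et al., 2026). The underlying question is whether the ability to respond offline suffices for learning online at the statistically optimal rate.

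Contextual bandits are a central test of this question. Exponential weighting of the policies gives regret $O(\sqrt{KT\log N})$ in time linear in $N$ (Auer et al., 2002). Responses give essentially the same regret in polynomial time when contexts and losses are jointly i.i.d. (Dudík et al., 2011; Agarwal et al., 2014). When both are arbitrary, no efficient response-based algorithm has sublinear regret (Hazan and Koren, 2016).

The remaining case is that of i.i.d. contexts and adversarial losses. Assuming that the agent can sample contexts, Rakhlin and Sridharan (2016) obtained regret of order $T^{3/4}$. Syrgkanis et al. (2016) improved this to $(KT)^{2/3}(\log N)^{1/3}$, and Banihashem et al. (2023) to $T^{2/3}(K\log N)^{1/3}$, the best bound known to us. These papers leave open whether order $\sqrt T$ is attainable efficiently.

We show that it is. Our algorithm has regret $O(\sqrt{KT\log N}\,\log T)$, which matches the lower bound $\Omega(\sqrt{KT\log N/\log K})$ of Agarwal et al. (2012) up to logarithmic factors. No structure is assumed on the policies or on the losses. We also remove the sampling assumption for oblivious losses, with regret $O(K(\log N)^{3/4}\sqrt T\log^3T)$.

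Section 2 describes the model and the existing algorithms. Section 3 presents the basic algorithm and proves its regret bound. Section 4 interprets the construction and treats unknown context distributions and infinite policy classes. Section 5 considers vector-valued rewards, and Section 6 lists the questions that remain.

## 2 Review of Contextual Bandits and Related Response-Based Algorithms

### 2.1 The Model

Let $\mathcal X$ be a measurable space of contexts, $\mathcal A$ a set of $K\ge2$ actions, and $\Pi$ a set of $N\ge2$ measurable maps $\pi:\mathcal X\to\mathcal A$. The horizon is $T\ge 2$. Stage $n$ has three steps.

1. The opponent selects a distribution $\mu_n$ on the basis of the past. A context $x_n\sim\mu_n$ is drawn, independently of the agent's randomization at this stage.
2. The agent sees $x_n$ and selects a mixed action $p_n\in\Delta(\mathcal A)$. The opponent selects a loss vector $\ell_n\in[0,1]^{\mathcal A}$, which may depend on the past, on $x_n$ and on $p_n$.
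3. An action $a_n\sim p_n$ is drawn, and the agent observes $\ell_n(a_n)$.

The *regret* is
$$
\mathrm{Reg}_T=\sum_{n=1}^T\ell_n(a_n)-\min_{\pi\in\Pi}\sum_{n=1}^T\ell_n(\pi(x_n)).
$$

Write $e_{x,a}(\pi)=\mathbb I\{\pi(x)=a\}$. A *score* is a function $L:\Pi\to\mathbb R$ given as a finite linear combination of the functions $e_{x,a}$.

**Definition 1 (Response).** A *response* to a score $L$ is a policy that minimizes $L$. An algorithm is *response-based* if it accesses $\Pi$ only by requesting responses and evaluating the returned policies at contexts. Its running time counts these operations, arithmetic operations and random draws, including the work of writing down each score.

Shifting the coefficients at each context by a constant, and then rescaling, puts them in $[0,1]$ without changing the minimizers. Thus a response is a best reply to a finitely supported mixed action of the opponent over pairs $(x,\ell)$.

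### 2.2 Existing Algorithms

The algorithms with sampled contexts cited above combine the perturbed leader (Hannan, 1957; Kalai and Vempala, 2005) with random playout (Rakhlin et al., 2012). They draw fictitious contexts, attach random losses to them, and optimize the sum of these losses and the estimated true losses.

An action played with probability $p$ has a loss estimate as large as $1/p$. To mask such estimates, one forces $p\ge\gamma$ and uses noise of size $1/\gamma$ with probability $\gamma$. Ignoring $K$ and $N$, the exploration costs $\gamma T$ and the noise costs $\sqrt{T/\gamma}$. This tradeoff produces the exponent $2/3$.

For an unknown context distribution, Wu et al. (2024) obtained the exponent $4/5$. The exponent $1/2$ is known under additional assumptions on the losses, such as realizability (Foster and Rakhlin, 2020) or linearity (Neu and Olkhovskaya, 2020).

### 2.3 Standard Tools

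We use four standard facts. Logarithms are natural unless indicated otherwise.

* **(F1)** Projected gradient ascent with step $\eta$, applied to concave functions $f_1,\dots,f_M$ whose supergradients have norm at most $U$, satisfies $\sum_t(f_t(\alpha)-f_t(\alpha_t))\le\|\alpha-\alpha_1\|^2/(2\eta)+\eta MU^2/2$ for every feasible $\alpha$ (Zinkevich, 2003).
* **(F2)** Suppose that each of $M$ adapted variables lies in an interval of length $2U$ determined by the past. Their average exceeds the average of their conditional means by $\tau$ with probability at most $\exp(-M\tau^2/(2U^2))$. The same holds for downward deviations (Hoeffding–Azuma).
* **(F3)** A function of $m$ independent variables that changes by at most $\kappa$ when one variable is replaced has variance at most $m\kappa^2/4$ (Efron–Stein).
* **(F4)** If $Z_1,\dots,Z_k$ are independent and $\pi$ takes at most $N$ values, the mutual informations satisfy $\sum_iI(Z_i;\pi)\le I(Z_1,\dots,Z_k;\pi)\le\log N$.

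## 3 Response-Based Learning with Bandit Feedback

This section uses the following assumption on the contexts.

**Assumption 1.** The agent can sample a distribution $\mu$, and knows $\sigma\in(0,1]$ such that every $\mu_n$ has density at most $1/\sigma$ with respect to $\mu$.

The case $\sigma=1$ is that of i.i.d. contexts. The general case is the smoothed model of Block et al. (2022) and Haghtalab et al. (2022).

The idea is to attach to every fictitious context a menu of perturbations, one for each dyadic size and frequency. Any perturbation can be switched off for a small fixed price. The prices bound the total cost of the noise. On the other hand, a perturbation is worth switching off only if it has a substantial effect on the response, and a response that takes only $N$ values cannot depend substantially on many independent perturbations.

The construction has three parameters: integers $J,m\ge1$ and a number $\Lambda>0$. Put
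$$
\gamma=2^{-J},\qquad b=J+1,\qquad c=\Lambda/m,\qquad \kappa=cKb^2 .
$$
We always choose the parameters so that $\kappa\le\gamma$.

A *pool* is a list $Y=(y_1,\dots,y_m)$ of contexts. For each pair $(i,a)$, let $Z_{i,a}$ be an independent random symbol with
$$
\mathbb P\{Z_{i,a}=(j,k,s)\}=c\,2^{k-j-1},\qquad 0\le j,k\le J,\quad s\in\{-1,1\}. \tag{1}
$$
These probabilities sum to at most $4c/\gamma\le1$. With the remaining probability, $Z_{i,a}=0$.

Let $\mathcal I$ be the set of quadruples $(i,a,j,k)$. Define $v(Z,\pi)\in\mathbb R^{\mathcal I}$ by setting its coordinate $(i,a,j,k)$ to $s\,2^je_{y_i,a}(\pi)$ if $Z_{i,a}=(j,k,s)$ for some $s$, and to $0$ otherwise. For a vector of *amplitudes* $\alpha\in[0,1]^{\mathcal I}$, let
$$
h_L(\alpha,Z,\pi)=L(\pi)+\alpha\cdot v(Z,\pi)-c\,\|\mathbf 1-\alpha\|_1 ,
$$
and define the potential
$$
V(L;Y)=\max_{\alpha\in[0,1]^{\mathcal I}}\ \mathbb E_Z\min_{\pi\in\Pi}h_L(\alpha,Z,\pi). \tag{2}
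$$
For pools of other lengths we use the same definition, with the same $c$ and $J$.

Procedure 1 solves (2) by stochastic gradient ascent, using one response per step. Algorithm 1 plays the empirical distribution of these responses. Its loss estimate is the implicit exploration estimate of Kocák et al. (2014) and Neu (2015).

> **Procedure 1: Tuning the Perturbation**
>
> **Input:** a score $L$, a pool $Y$, and a failure probability $\beta\in(0,1)$.
>
> **Initialization:** Set $\alpha_1=0$, $U=2m/\gamma$,
> $$M=\left\lceil (4U/\kappa)^2\Big(|\mathcal I|+2\log\tfrac{K+2}{\beta}\Big)\right\rceil,\qquad \eta=U^{-1}\sqrt{|\mathcal I|/M}.$$
>
> **For $t=1,\dots,M$:**
> 1. Draw an independent copy $Z_t$ of $Z$.
> 2. Let $\pi_t$ be a response to the score $L+\alpha_t\cdot v(Z_t,\cdot)$.
> 3. Let $\alpha_{t+1}$ be $\alpha_t+\eta\,(v(Z_t,\pi_t)+c\mathbf 1)$, with each coordinate clipped to $[0,1]$.
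>
> **Output:** $\widehat V=\frac1M\sum_th_L(\alpha_t,Z_t,\pi_t)$ and the rule $p(a\mid x)=\frac1M\sum_te_{x,a}(\pi_t)$.

> **Algorithm 1: Response-Based Bandit Learning**
>
> **Initialization:** $L_0=0$.
>
> **At stage $n=1,\dots,T$:**
> 1. Draw a new pool $Y\sim\mu^m$, and run Procedure 1 on $(L_{n-1},Y)$ with $\beta=\gamma$.
> 2. Observe $x_n$, and draw $a_n$ from $p_n=p(\cdot\mid x_n)$.
> 3. Set $\displaystyle L_n=L_{n-1}+\frac{\ell_n(a_n)}{p_n(a_n)+\gamma}\,e_{x_n,a_n}$.

Given $\delta\in(0,1)$, put
$$
H=\log(2N/\delta),\qquad \epsilon=\sqrt{KH/(\sigma T)} .
$$
We may assume that $\epsilon\le1$, since otherwise every strategy has regret at most $\epsilon T$. Choose $J$, $\Lambda$ and $m$ by
$$
\frac{\sigma\epsilon}{2K}<\gamma\le\frac{\sigma\epsilon}{K},\qquad \Lambda=\frac{\epsilon T}{Kb},\qquad m=\left\lceil (bT/\gamma)^2\right\rceil. \tag{3}
$$
Then $\kappa m=b\epsilon T$ and $\kappa\sqrt m\le\gamma$. Also $H/\gamma\le2\epsilon T$, so that $1/\gamma\le 2T$ and $b\le\log_2(4T)$.

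**Theorem 2.** *There is a universal constant $C$ such that, under Assumption 1 and for every strategy of the opponent, Algorithm 1 with the parameters (3) satisfies*
$$
\mathrm{Reg}_T\le C\log T\,\sqrt{\frac{KT\log(2N/\delta)}{\sigma}}
$$
*with probability at least $1-\delta$. The algorithm is response-based and runs in time polynomial in $T$.*

The running time is immediate. Since $\epsilon\le1$ we have $K\le T$, and therefore $m$, $U$, $1/\kappa$ and $M$ are bounded by fixed polynomials in $T$. We have not tried to reduce their degrees, which are large. The earlier algorithms need only $O(K)$ responses per stage.

The regret bound rests on a stability property of $V$. Define the *slopes*
$$
F_{a,j}(x,L;Y)=2^{-j}\big[V(L+2^je_{x,a};Y)-V(L;Y)\big],\qquad a\in\mathcal A,\quad 0\le j\le J.
$$
We would like to find a mixed action $p$ such that the slope for action $a$ stays close to $p_a$ for all increments up to order $1/p_a$. For an array $F=(F_{a,j})$ with entries in $[0,1]$, we measure the failure of this property by the *defect*
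$$
\rho(F)=\inf_{p\in\Delta(\mathcal A)}\sum_ad_a(p,F),\qquad d_a(p,F)=\max_{0\le j\le J:\ 2^jp_a\le16}(p_a-F_{a,j})_+ .
$$
Note that $0\le\rho\le1$ and $|\rho(F)-\rho(F')|\le\|F-F'\|_1$.

**Proposition 3.** *Let $L$ be any score and $y_0,\dots,y_m$ any contexts. Let $Y^{-i}$ be the pool obtained by deleting $y_i$. Then*
$$
\frac1{m+1}\sum_{i=0}^m\rho\big(F(y_i,L;Y^{-i})\big)\le2K\gamma+\frac{256\log N}{\Lambda}.
$$

Before proving the proposition and the theorem, we record the elementary properties of $V$ and the accuracy of Procedure 1.

**Lemma 4.**

*(i) $V(L;Y)$ is concave and nondecreasing in $L$, and does not depend on the order of $Y$. The slopes lie in $[0,1]$ and are nonincreasing in $j$.*

*(ii) For a pool of length $m$, $\ \min L-\kappa m\le V(L;Y)\le\min L$.*

*(iii) If $Y^+$ is $Y$ with one context added, then $V(L;Y)-\kappa\le V(L;Y^+)\le V(L;Y)$. Hence replacing one context changes $V$ by at most $\kappa$.*

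**Proof.** The function $\mathbb E\min_\pi h_L$ is jointly concave in $(\alpha,L)$, so its maximum over $\alpha$ is concave in $L$. Monotonicity and symmetry are clear. Adding a constant to $L$ adds the same constant to $V$. These facts give (i).

The noise has mean zero, so by Jensen's inequality it can only lower the expected minimum. The price term is nonpositive. Applying these observations to the whole pool, or to the added context alone, gives the upper bounds in (ii) and (iii). For the lower bounds, set the corresponding amplitudes to zero, at a price of $\kappa$ per context. ∎

**Lemma 5.** *Fix $L$, $Y$ and $x$. With probability at least $1-\beta$, the output of Procedure 1 satisfies*
$$
|\widehat V-V(L;Y)|\le\kappa/2,\qquad p(a\mid x)\ge F_{a,0}(x,L;Y)-\kappa\quad\text{for all }a.
$$

**Proof.** We have $\|v\|_1\le m/\gamma$ and $c|\mathcal I|=\kappa m\le m/\gamma$. So the gradients have norm at most $U$, and $\min_\pi h_{L'}$ is within $U$ of $\min L'$ for every score $L'$.

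Each variable $h_L(\alpha_t,Z_t,\pi_t)$ has conditional mean at most $V(L;Y)$. By (F2),
$$
\widehat V\le V(L;Y)+\kappa/4 \tag{4}
$$
except with probability $\beta/(K+2)$.

Let $e$ be either $0$ or one of the $K$ functions $e_{x,a}$, and let $\alpha'$ attain $V(L+e;Y)$. Except with probability $\beta/(K+2)$,
$$
\begin{aligned}
V(L+e;Y)&\le\frac1M\sum_t\min_\pi h_{L+e}(\alpha',Z_t,\pi)+\frac\kappa4\\
&\le\frac1M\sum_t\big[h_L(\alpha',Z_t,\pi_t)+e(\pi_t)\big]+\frac\kappa4
\ \le\ \widehat V+\frac1M\sum_te(\pi_t)+\frac\kappa2 .
\end{aligned}
$$
The first inequality is (F2). The last is (F1), which bounds the average regret of the ascent by $U\sqrt{|\mathcal I|/M}\le\kappa/4$. These $K+1$ bounds and (4) give the claim. ∎

**Proof of Proposition 3.** Let $Y^+=(y_0,\dots,y_m)$. Consider the zero-sum game on this pool in which the maximizer chooses $\alpha$, the minimizer chooses a conditional law $Q(\pi\mid Z)$, and the payoff is $\mathbb E\,h_L(\alpha,Z,\pi)$. Both strategy sets are polytopes and the payoff is affine in each strategy. The game therefore has a saddle point $(\alpha,Q)$, and its value is $V(L;Y^+)$. Let $(Z,\pi)$ have the corresponding joint law.

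Write
$$
\alpha\cdot v(Z,\cdot)=\sum_{i,a}\xi_{i,a}\,e_{y_i,a},
$$
where $\xi_{i,a}=s2^j\alpha_{i,a,j,k}$ if $Z_{i,a}=(j,k,s)$, and $\xi_{i,a}=0$ if $Z_{i,a}=0$. The variables $\xi_{i,a}$ are independent and have mean zero. Put
$$
p_{i,a}=\mathbb P\{\pi(y_i)=a\},\qquad I_{i,a}=I\big(Z_{i,a};e_{y_i,a}(\pi)\big).
$$
Each $p_i$ is a mixed action. By (F4) and data processing,
$$
\sum_{i,a}I_{i,a}\le\log N. \tag{5}
$$

Fix $(i,a)$ and abbreviate $e=e_{y_i,a}$ and $p=p_{i,a}$. Define
$$
u(z)=\mathbb P\{\pi(y_i)=a\mid Z_{i,a}=z\},\qquad
\psi(w)=\mathbb E\min_{\Pi}\Big[L+we+\sum_{(i',a')\ne(i,a)}\xi_{i',a'}e_{y_{i'},a'}\Big].
$$

*Step 1: reduction to $\psi$.* Let $P=c\|\mathbf 1-\alpha\|_1$. Use the amplitudes $\alpha$ on the pool $Y^{-i}$, and then apply Jensen's inequality to restore the variables $\xi_{i,a'}$ with $a'\neq a$. This gives
$$
V(L+we;Y^{-i})\ge\psi(w)-P.
$$
By Lemma 4(iii) and the concavity of $\psi$,
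$$
V(L;Y^{-i})-\kappa\le V(L;Y^+)=\mathbb E\,\psi(\xi_{i,a})-P\le\psi(0)-P.
$$
Fix $j$, and let $g=p-2^{-j}(\psi(2^j)-\psi(0))$. The last two displays give
$$
p-F_{a,j}(y_i,L;Y^{-i})\le g+\kappa. \tag{6}
$$
Also $g\le p$, since $\psi$ is nondecreasing.

*Step 2: if $g$ is large, some symbol affects the response.* Suppose that $g>\gamma$. Choose $k\in\{0,\dots,J\}$ so that $D=2^{-k}$ satisfies $D\le g<2D$. We claim that
$$
|u(j,k,s)-p|\ge D\quad\text{for at least one sign }s. \tag{7}
$$

First suppose that $\alpha_{i,a,j,k}=1$. By the optimality of $Q$, the policy $\pi$ almost surely minimizes the perturbed score. Given $Z_{i,a}=(j,k,1)$, we have $\xi_{i,a}=2^j$, and the other symbols keep their original law. Using $\pi$ as a candidate in the minimum that defines $\psi(0)$ gives
$$
\psi(0)\le\psi(2^j)-2^ju(j,k,1).
$$
Hence $u(j,k,1)\le p-g\le p-D$.

Now suppose that $\alpha_{i,a,j,k}<1$. By the optimality of $\alpha$ against $Q$, the coefficient of this amplitude in the payoff is nonpositive. By (1), this says that
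$$
c\,2^{k-j-1}\cdot2^j\big(u(j,k,1)-u(j,k,-1)\big)+c\le0 .
$$
Thus $u(j,k,-1)-u(j,k,1)\ge2D$, which again implies (7).

*Step 3: the information bound.* The binary relative entropy satisfies
$$
\mathrm{kl}(u,p)=\int_p^u\frac{u-t}{t(1-t)}\,dt\ge\frac{(u-p)^2}{2\max(u,p)} .
$$
If $|u-p|\ge D$, the right side is at least $D^2/(2(p+D))$. This is at least $D^2/(4p)$, because $D\le g\le p$. So when $g>\gamma$, (1) and (7) give
$$
I_{i,a}=\sum_z\mathbb P\{Z_{i,a}=z\}\,\mathrm{kl}(u(z),p)\ge\frac{c}{2^{j+1}D}\cdot\frac{D^2}{4p}\ge\frac{c\,g}{16\cdot2^jp}.
$$
In all cases, therefore, $g\le\gamma+16\cdot2^jp\,I_{i,a}/c$. Together with (6) and $\kappa\le\gamma$, this yields
$$
F_{a,j}(y_i,L;Y^{-i})\ge p_{i,a}\Big(1-2^j\,\frac{16I_{i,a}}{c}\Big)-2\gamma\qquad\text{for all }i,a,j. \tag{8}
$$
In particular $d_a(p_i,F(y_i,L;Y^{-i}))\le2\gamma+256I_{i,a}/c$. Sum over $i$ and $a$, and use (5) and $c(m+1)\ge\Lambda$. ∎

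**Proof of Theorem 2.** We use the averaged potential $\Phi(L)=\mathbb E_{Y\sim\mu^m}V(L;Y)$. Its slopes are $\bar F(x,L)=\mathbb E_YF(x,L;Y)$.

*Step 1: the defect of $\Phi$.* By Lemma 4(iii) and (F3), every fixed score satisfies
$$
\mathbb E|V(L;Y)-\Phi(L)|\le\kappa\sqrt m/2\le\gamma/2.
$$
Consequently
$$
\mathbb E_Y|F_{a,j}(x,L;Y)-\bar F_{a,j}(x,L)|\le2^{-j}\gamma. \tag{9}
$$
Apply Proposition 3 to $m+1$ independent draws from $\mu$. All terms on its left side have the same expectation. With (9) and the Lipschitz property of $\rho$, we obtain, for every $L$,
$$
\mathbb E_{x\sim\mu}\,\rho(\bar F(x,L))\le4K\gamma+256H/\Lambda. \tag{10}
$$

*Step 2: a single stage.* Condition on the history before stage $n$. Write $L=L_{n-1}$, $x=x_n$, $p=p_n$ and $\bar F=\bar F(x,L)$. Let
$$
W_a(w)=\Phi(L+we_{x,a})-\Phi(L),\qquad X_n=\Big(1-W_{a_n}\big(1/(p_{a_n}+\gamma)\big)\Big)_+\in[0,1].
$$
Each $W_a$ is concave and nondecreasing, with $W_a(0)=0$. Hence $W_a(\ell w)\ge\ell W_a(w)$ for $\ell\in[0,1]$, and so
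$$
\ell_n(a_n)\le\Phi(L_n)-\Phi(L_{n-1})+X_n. \tag{11}
$$

To bound the mean of $X_n$, put $\varphi_a(s)=s\,(1-W_a(1/s))_+$ for $s>0$. Then
$$
\varphi_a(s)\le\varphi_a(s')+(s-s')_+ . \tag{12}
$$
For $s\le s'$ this holds because both factors of $\varphi_a$ are nondecreasing. For $s\ge s'$ it holds because $sW_a(1/s)$ is nondecreasing, by concavity.

Take any $q\in\Delta(\mathcal A)$ and write $d_a=d_a(q,\bar F)$. Let $j$ be the least nonnegative integer with $2^j\ge1/(q_a+\gamma)$. Then $j\le J$ and $2^jq_a\le2$, so
$$
(q_a+\gamma)\,W_a\big(1/(q_a+\gamma)\big)\ge\bar F_{a,j}\ge q_a-d_a .
$$
Thus $\varphi_a(q_a+\gamma)\le d_a+\gamma$. Also $q_a\le\bar F_{a,0}+d_a$, and hence
$$
\sum_a(p_a-q_a)_+=\sum_a(q_a-p_a)_+\le\sum_ad_a+\sum_a(\bar F_{a,0}-p_a)_+ .
$$
Apply (12) with $s=p_a+\gamma$ and $s'=q_a+\gamma$, and take the infimum over $q$. This gives
$$
\mathbb E[X_n\mid x,p]\le\sum_a\varphi_a(p_a+\gamma)\le2\rho(\bar F)+K\gamma+\sum_a(\bar F_{a,0}-p_a)_+ .
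$$
By Lemma 5 and (9), the last sum has expectation at most $K(\kappa+\beta+\gamma)\le3K\gamma$. By Assumption 1, the expectation of $\rho(\bar F)$ is at most $1/\sigma$ times the right side of (10). With the parameters (3), we conclude that
$$
\mathbb E[X_n\mid\text{past}]\le\frac{12K\gamma}{\sigma}+\frac{512H}{\sigma\Lambda}\le(12+512b)\,\epsilon .
$$

*Step 3: summation.* Since $e^X\le1+2X$ on $[0,1]$, the exponential Markov inequality gives
$$
\sum_nX_n\le2(12+512b)\,\epsilon T+H
$$
with probability at least $1-\delta/2$. By Lemma 4(ii),
$$
\Phi(L_T)-\Phi(0)\le\min L_T+b\epsilon T.
$$

It remains to compare $L_T$ with the true losses, which we do as in Neu (2015). Fix $\pi$, and put $\ell=\ell_n(\pi(x_n))$ and $p=p_n(\pi(x_n))$. If $p>0$, then $z=\gamma\ell/p$ satisfies
$$
\frac{\gamma\ell}{p+\gamma}\le\frac z{1+z}\le\log(1+z).
$$
The expectation over $a_n$ of $\exp(\gamma(L_n(\pi)-L_{n-1}(\pi)))$ is therefore at most $1+\gamma\ell\le e^{\gamma\ell}$. This also holds if $p=0$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
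$$
L_T(\pi)\le\sum_n\ell_n(\pi(x_n))+H/\gamma\qquad\text{for all }\pi\in\Pi .
$$
Summing (11), and using $H\le H/\gamma\le2\epsilon T$, we obtain $\mathrm{Reg}_T\le(1025b+28)\,\epsilon T$ with probability at least $1-\delta$. ∎

## 4 Interpretation and Extensions

### 4.1 A Regularization Interpretation

Carrying out the maximization first in the auxiliary game of Proposition 3 gives
$$
V(L;Y)=\min_{Q(\pi\mid Z)}\Big\{\mathbb E\,L(\pi)-\sum_{\iota\in\mathcal I}\min\big\{c,\,-\mathbb E\,v_\iota(Z,\pi)\big\}\Big\}.
$$
Algorithm 1 thus follows a regularized leader. The leader is rewarded for reacting to each perturbation, but only up to the cap $c$. With fixed noise there is no cap, and the rare large perturbations needed for unlikely actions must be paid for at the likely actions as well. With the cap, all $b^2$ kinds of perturbation together cost at most $\Lambda Kb^2$.

Inequality (8) shows what is gained. The potential of exponential weights with learning rate $\eta$ has slope at least $p_a(1-\eta w)$ over an increment of size $w$. Inequality (8) has the same form, with a learning rate that depends on the context and the action. By (5), these rates are small on average over contexts, which is why an assumption on the contexts is needed. The role of such multiplicative stability in perturbation methods for bandits was emphasized by Abernethy et al. (2015). The use of (F4) to limit the influence of individual observations is familiar from information-theoretic generalization bounds (Xu and Raginsky, 2017; Bu et al., 2020).

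### 4.2 Unknown Context Distribution

Suppose now that the contexts are i.i.d. from a distribution $\mu$ that the agent neither knows nor can sample. We call the opponent *oblivious* if $\ell_n(a)=\ell_n(x_n,a)$ for an arbitrary sequence of measurable functions fixed before play.

**Theorem 6.** *There is a response-based algorithm, running in time polynomial in $T$ and using only the contexts observed in the game, such that for every $\mu$ and every oblivious opponent*
$$
\mathbb E\,\mathrm{Reg}_T\le C\,K(\log N)^{3/4}\sqrt T\,\log^3T ,
$$
*where $C$ is a universal constant.*

We play in blocks and use the earlier contexts as the pool. The difficulty is that the pool must be reused, so the score becomes dependent on it. To control this dependence we let the score depend on the pool only through noisy values of $V$. Adding noise to permit the reuse of a sample is an idea from differential privacy (Dwork et al., 2015), and the comparison (14) below follows Mironov (2017).

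Put $H=\log(2N)$. For a block of length $B\ge KH$, let $\epsilon=\sqrt{KH/B}$, and choose
$$
\frac{\epsilon}{2K}<\gamma\le\frac\epsilon K,\qquad\Lambda=\frac{\epsilon B}{Kb},\qquad\lambda=\log(4B^2Kb),\qquad\beta=e^{-\lambda}.
$$
Suppose that we have a pool $Y\sim\mu^m$, independent of the contexts of the block, with $m\ge4\lambda b^{3/2}K\sqrt H\,B$. Then
$$
\kappa=\frac{b\epsilon B}{m}\le\frac1{4\lambda\sqrt{bKB}}\le\gamma. \tag{13}
$$

> **Algorithm 2: One Block with a Fixed Pool**
>
> **Initialization:** $L_0=0$.
>
> **At stage $n=1,\dots,B$ of the block**, after observing $x_n$:
> 1. Run Procedure 1 on $L_{n-1}$, and set $p_n=p(\cdot\mid x_n)$. Run it also on each score $L_{n-1}+2^je_{x_n,a}$. The differences of the returned values are estimates $\widehat W_{a,j}$ of $W_{a,j}=2^jF_{a,j}(x_n,L_{n-1};Y)$.
> 2. Form $\widetilde W$ by adding independent centered Gaussian variables of variance $1/(2\lambda)$ to these estimates. Let $j_a$ be the least $j$ with $\widetilde W_{a,j}\ge4$, or $\infty$ if there is none.
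> 3. Play $a=a_n\sim p_n$. With probability $\min\{1,2^{-j_a}/p_n(a)\}$, *record* this action by setting $L_n=L_{n-1}+2^{j_a}\ell_n(a)e_{x_n,a}$. Otherwise set $L_n=L_{n-1}$.

**Lemma 7.** *The expected regret of Algorithm 2 against any fixed policy is $O(\sqrt{KHB}\,\log B)$.*

**Proof.** Write $F=F(x_n,L_{n-1};Y)$ and set $F_{a,\infty}=0$. Call a stage *good* if the conclusions of Lemma 5 hold in all its runs of Procedure 1 and all its Gaussian variables lie in $[-1,1]$. A stage fails to be good with conditional probability at most $(3Kb+1)e^{-\lambda}\le B^{-2}$.

*Step 1: a good stage.* Here $|\widetilde W_{a,j}-W_{a,j}|\le2$ for all $a$ and $j$. If $j_a<\infty$, then $W_{a,j_a}\ge2$, and so
$$
p_n(a)\ge F_{a,j_a}-\kappa\ge2\cdot2^{-j_a}-\gamma\ge2^{-j_a}.
$$
Hence each action $a$ is recorded with probability exactly $2^{-j_a}$, whatever the value of $p_n$.

By concavity, the expected increase of $V(\cdot\,;Y)$ is at least $\sum_a\ell_n(a)F_{a,j_a}$. Since $p_n(a)+\kappa-F_{a,j_a}\ge0$ for every $a$, the expected loss exceeds this increase by at most
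$$
1+K\kappa-\sum_aF_{a,j_a}.
$$

For any $q\in\Delta(\mathcal A)$, with $d_a=d_a(q,F)$, we claim that
$$
F_{a,j_a}\ge q_a-4d_a-16\gamma .
$$
This is trivial if $q_a\le16\gamma$ or $d_a\ge q_a/4$. Otherwise there is $j\in\{0,\dots,J\}$ with $8<2^jq_a\le16$. For this $j$ we have $W_{a,j}\ge2^j(q_a-d_a)>6$. Hence $j_a\le j$, and $F_{a,j_a}\ge q_a-d_a$. The claim follows, and it shows that the excess loss in a good stage is at most $4\rho(F)+17K\gamma$.

*Step 2: an idealized run.* For the analysis we make two changes. We clip $\widehat W_{a,j}$ to within $\kappa$ of $W_{a,j}$. In a stage that is not good, we select the recorded action directly: it is $a$ with probability $2^{-j_a}$ if $\sum_a2^{-j_a}\le1$, and nothing is recorded if this sum exceeds one.

The two runs coincide when all stages are good, so their expected total losses differ by at most $1$. In the idealized run, the law of the recorded action depends on $\widetilde W$ alone. Moreover $\mathbb E L_B(\pi)\le\mathbb E\sum_n\ell_n(\pi(x_n))$ for every $\pi$. The excess loss in a stage that is not good is at most $1$, because $V$ is nondecreasing.

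*Step 3: changing one context in the pool.* The *transcript* of the idealized run consists of its contexts, its arrays $\widetilde W$ and its recorded actions. Since the opponent is oblivious, the transcript determines the scores. Let $P$ and $P'$ be its laws for two pools that differ in one context, up to order.

Given the same past transcript and the same current context, the two arrays $W$ differ by at most $2\kappa$ in each entry, by Lemma 4(iii). The two conditional laws of $\widetilde W$ are therefore mixtures of Gaussians whose centers differ by at most $4\kappa$ in each of $Kb$ entries.

Two Gaussian densities with covariance $s^2\mathrm{Id}$ and centers at distance $r$ satisfy
$$
\int f^\lambda f'^{\,1-\lambda}=\exp\big(\lambda(\lambda-1)r^2/(2s^2)\big).
$$
The integral is jointly convex in $(f,f')$, so the resulting upper bound extends to the mixtures. The other parts of the transcript have identical conditional laws under $P$ and $P'$. Multiplying over the stages and using (13),
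$$
\mathbb E_{P'}\big[(dP/dP')^\lambda\big]\le\exp\big(16\lambda^2(\lambda-1)\kappa^2KbB\big)\le e^{\lambda}.
$$
By Hölder's inequality, every function $\phi$ of the transcript with values in $[0,1]$ satisfies
$$
\mathbb E_P\,\phi\le e\,(\mathbb E_{P'}\phi)^{1-1/\lambda}\le e^2\big(\mathbb E_{P'}\phi+e^{-\lambda}\big). \tag{14}
$$

*Step 4: the expected defect.* Fix $n$. Draw $y_0,\dots,y_m$ independently from $\mu$, and let $P_i$ be the law of $L_{n-1}$ in the idealized run with pool $Y^{-i}$. Since $x_n$ is independent of $(Y,L_{n-1})$, for every $i$ we have
$$
\mathbb E\,\rho(F)=\mathbb E_{y_0,\dots,y_m}\,\mathbb E_{L\sim P_i}\,\rho\big(F(y_i,L;Y^{-i})\big).
$$
Use (14) to replace $P_i$ by $P_0$, average over $i$, and apply Proposition 3. The result is
$$
\mathbb E\,\rho(F)\le e^2\big(2K\gamma+256H/\Lambda+e^{-\lambda}\big)=O(b\epsilon).
$$
Finally, $V(L_B;Y)-V(0;Y)\le L_B(\pi)+b\epsilon B$ by Lemma 4(ii). Summing over the stages bounds the expected regret against $\pi$ by $O(b\epsilon B)$, and $b=O(\log B)$. ∎

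**Proof of Theorem 6.** If $T<KH$ the bound is trivial. Otherwise choose an integer $w=O(K\sqrt H\log^{5/2}T)$ such that a pool of size $m\ge wB$ suffices for Algorithm 2 whenever $KH\le B\le T$.

Play arbitrarily for the first $t_0=w\lceil KH\rceil$ stages. This costs at most $\min(t_0,T)\le\sqrt{t_0T}$. From then on, after $t$ stages, run a block of length $\lfloor t/w\rfloor$ with the $t$ earlier contexts as its pool. Pad the last block with zero losses.

Each block multiplies $t$ by at least $1+1/(2w)$. So there are $O(w\log T)$ blocks, of total length at most $2T$. By Lemma 7 and the Cauchy–Schwarz inequality, the expected regret against any fixed policy is
$$
O\big(\log T\,\sqrt{KH\cdot wT\log T}\,\big)=O\big(KH^{3/4}\sqrt T\log^3T\big).
$$
The total loss of each policy is a sum of independent variables in $[0,1]$. By Hoeffding's maximal inequality, passing to the best policy in hindsight adds at most $\sqrt{T\log N/2}$. All pools have size at most $T$, and $\kappa\ge1/m$ in each block, so the running time is polynomial. ∎

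### 4.3 Infinite Policy Classes

The number of policies enters the proof of Theorem 2 in two places: in (5), and in the final union bound. For (5), only the restriction of $\pi$ to the $m+1$ contexts matters. The saddle point also exists for infinite $\Pi$, since the auxiliary game involves finitely many contexts.

Suppose then that $\Pi$ is countable and has at most $N$ restrictions to any $m+1$ contexts. Theorem 2 holds as stated against any fixed subclass of at most $N$ policies. If $\Pi$ has Natarajan dimension $d$, the number of restrictions is at most $(m+1)^dK^{2d}$ (Natarajan, 1989). As $m$ is bounded by a fixed polynomial in $T$, we may take $\log N=O(d\log(KT))$.

## 5 Generalized No-Regret Algorithms

We turn to vector-valued rewards and to objectives of the kind studied by Bernstein and Shimkin (2015). Suppose that Assumption 1 holds. Together with $\mu_n$, the opponent now selects a function $r_n$ from $\mathcal X\times\mathcal A$ to the unit ball $\mathcal B$ of a Euclidean space. The agent observes only $R_n=r_n(x_n,a_n)$. Let $\bar R_T=T^{-1}\sum_nR_n$, and for a mixture $Q\in\Delta(\Pi)$ let
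$$
r_n(Q)=\mathbb E_{x\sim\mu_n,\ \pi\sim Q}\ r_n(x,\pi(x)).
$$

### 5.1 Global Cost Functions

Let $G$ be a convex, 1-Lipschitz function, and put $G^*(\theta)=\max_{r\in\mathcal B}(\theta\cdot r-G(r))$. We assume that a maximizer can be computed. This is a convex problem in the payoff space and does not involve $\Pi$.

We combine Algorithm 1 with the usual choice of steering directions by online gradient ascent (Abernethy et al., 2011; Agrawal and Devanur, 2014). Start from $\theta_1=0$. At stage $n$, run Algorithm 1 with the losses
$$
\ell_n(a)=\tfrac12\big(1+\theta_n\cdot r_n(x_n,a)\big).
$$
Let $r_n^*$ attain $G^*(\theta_n)$, and let $\theta_{n+1}$ be the projection of $\theta_n+(R_n-r_n^*)/(2\sqrt T)$ onto $\mathcal B$.

**Proposition 8.** *For every strategy of the opponent, with probability at least $1-2\delta$,*
$$
G(\bar R_T)\le\min_{Q\in\Delta(\Pi)}\frac1T\sum_{n=1}^TG(r_n(Q))+\epsilon_T,\qquad\epsilon_T=O\Big(\log T\sqrt{\frac{K\log(2N/\delta)}{\sigma T}}\Big).
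$$

**Proof.** For $r\in\mathcal B$ we have $G(r)=\max_{\theta\in\mathcal B}(\theta\cdot r-G^*(\theta))$, the maximum being attained at a subgradient of $G$ at $r$. By (F1),
$$
T\,G(\bar R_T)\le\sum_n\big(\theta_n\cdot R_n-G^*(\theta_n)\big)+2\sqrt T .
$$
By the definition of regret, (F2) and a union bound, with probability at least $1-\delta$,
$$
\sum_n\theta_n\cdot R_n\le\sum_n\theta_n\cdot r_n(\pi)+2\,\mathrm{Reg}_T+\sqrt{2T\log(N/\delta)}\qquad\text{for all }\pi .
$$
Average this inequality over $\pi\sim Q$, use $\theta_n\cdot r_n(Q)-G^*(\theta_n)\le G(r_n(Q))$, and apply Theorem 2. ∎

The benchmark applies $G$ stage by stage. It equals the best cost in hindsight, $\min_QG(T^{-1}\sum_nr_n(Q))$, when $G$ is linear or the expected rewards are constant in time. In general it is a relaxation of that quantity.

### 5.2 Approachability and Constrained Regret Minimization

Let $S$ be closed and convex, and take $G=d(\cdot,S)$. Suppose that some mixture $Q$, unknown to the agent, satisfies $r_n(Q)\in S$ at every stage. Then Proposition 8 gives $d(\bar R_T,S)\le\epsilon_T$. This hypothesis is stronger than Blackwell's dual condition, since $Q$ may not depend on the stage. In return, the agent needs neither to know the reward functions nor to observe them.

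For constrained regret minimization, write $r_n=(u_n,z_n)$, where $u_n$ is a reward and $z_n$ is a cost vector whose average should lie in a closed convex set $\Gamma$. Write $\bar R_T=(\bar u_T,\bar z_T)$. For a penalty weight $\omega>0$, take
$$
G(u,z)=\frac{-u+\omega\,d(z,\Gamma)}{\sqrt{1+\omega^2}} .
$$
Every mixture $Q$ with $z_n(Q)\in\Gamma$ for all $n$ then satisfies
$$
\frac1T\sum_nu_n(Q)-\bar u_T+\omega\,d(\bar z_T,\Gamma)\le\sqrt{1+\omega^2}\ \epsilon_T .
$$

## 6 Conclusion

Responses suffice for learning against adversarial losses under bandit feedback, at the optimal rate up to logarithmic factors, when the contexts are i.i.d. and can be sampled. The main tool is a potential that is computable from responses and has, on average over contexts, the multiplicative stability of exponential weights.

Three questions remain. First, our algorithms use a large polynomial number of responses, and we do not know whether a few per stage are enough. Second, without sampling access our bound is optimal in $T$ up to logarithms, but does not match the lower bound in $K$ and $N$. Third, we do not know whether sampling access can be removed against an adaptive opponent.
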